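# Limits of Norm-Penalized Integrative Variable Selection under Study-wise Irrepresentable Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies are analyzed jointly in the hope of finding effects too weak for any one of them. The selection guarantee for SHIR, the integrative estimator of Cai, Liu and Xia, rests on an irrepresentable condition for the joint design. We ask what survives if each study only satisfies the usual condition for the LASSO, with constant $\theta<1$. We consider $M$ Gaussian linear models with fixed designs, $n$ observations each, $p$ covariates, and at most $s$ active covariates in total.

For $M\ge 2s$, SHIR can be tuned to avoid false selections when $\theta<1/(1+\sqrt s)$, and cannot when $\theta>1/\sqrt s$. We then optimize over all penalties that apply one norm to each covariate's vector of effects. Suppose that $\theta$ is fixed, $s\ge4/\theta^2$, $2s\le\min(n,p)$, and $p$ is at most polynomial in $n$. The smallest common effect that such a penalty can detect while avoiding false selections is of order
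$$
\big(\sqrt{\log s}+M^{-\gamma}\sqrt{\log p}\big)/\sqrt n,\qquad \gamma=\log(1/\theta)/\log s .
$$
If $s\to\infty$ and the second term is negligible, it equals $(1+o(1))\frac{\theta}{1-\theta}\sqrt{2\log s/n}$. An explicit convex penalty attains both statements from the summary statistics that SHIR already transmits.

## 1 Introduction

### 1.1 Background

Variable selection is one of the main reasons to combine studies. When individual records cannot leave their sites, the SHIR method of Cai, Liu and Xia (2019) collects a Hessian and a linear term from each study. It then minimizes the resulting quadratic loss with a LASSO penalty on average effects and a group LASSO penalty on deviations from them. Both the coefficients and the covariate distributions may vary between studies.

Their Theorem 3 shows that SHIR is sparsistent, and that it can recognize weaker signals than a local LASSO. The two guarantees, however, have different hypotheses. A local LASSO needs an irrepresentable condition for its own design, whereas SHIR needs one for the stacked design and the mixture penalty.

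Suppose, then, that the LASSO would avoid false selections in every study. Does the integrative estimator avoid them too? If not, how much strength can any penalty borrow while keeping this property?

### 1.2 Related Work

The irrepresentable condition for one study is due to Zhao and Yu (2006) and Meinshausen and Bühlmann (2006). We use the primal-dual witness argument of Wainwright (2009) throughout. Bach (2008) and Nardi and Rinaldo (2008) treated the group LASSO. Lee, Sun and Taylor (2015) gave conditions for a general class of penalties. These results start from a given penalty and describe the designs on which it works.

For several regressions with a common design, the ordinary condition suffices for the group LASSO (Obozinski, Wainwright and Jordan, 2011). Kolar, Lafferty and Wasserman (2011) compared penalties on orthogonal designs. With study-specific designs, the analyses of Negahban and Wainwright (2011), Jalali, Ravikumar and Sanghavi (2013), and Wang, Liang and Xing (2015) use stronger conditions that aggregate the correlations over studies. To our knowledge, it has not been determined which penalties need such a strengthening, or what can be detected without it.

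Thresholding (Lounici et al., 2011) and nonconvex methods (Loh and Wainwright, 2017; Behdin et al., 2022) select variables under other assumptions. They fall outside the class studied here.

### 1.3 Our Contribution

We answer both questions for Gaussian linear models.

First, SHIR inherits the local guarantee only when $\theta$ is of order $\min(s,M)^{-1/2}$ or smaller. For example, with $\theta=1/2$, five active covariates and ten studies, there are well-conditioned designs on which every local LASSO succeeds and every tuning of SHIR fails.

Second, we prove a lower bound for all norms, with no symmetry assumption. The mechanism is that a penalty shrinks the active effects, and study-specific correlations pass this shrinkage on to a null covariate. That covariate can then look like one with the same nonzero effect in every study. For fixed $\theta$, the resulting floor does not vanish as $M\to\infty$.

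Third, we construct a norm that matches the lower bound. It needs only the local conditions, and for large $M$ it replaces the $\sqrt{\log p}$ of the local LASSO by $\sqrt{\log s}$.

### 1.4 Outline of the Paper

Section 2 states the problem and Section 3 defines the new penalty. Section 4 contains the results and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Integrative Selection with Norm Penalties

### 2.1 Model and estimators

For $m=1,\dots,M$, we observe independently
$$
Y^{(m)}=\mathbb X^{(m)}\beta^{(m)}+\varepsilon^{(m)},\qquad \varepsilon^{(m)}\sim N(0,I_n).
$$
Here $\mathbb X^{(m)}$ is a fixed $n\times p$ design **divided by $\sqrt n$**. Effects are therefore measured in units of $n^{-1/2}$, the standard error in one study. Let $\beta_j=(\beta_j^{(1)},\dots,\beta_j^{(M)})$ and $S=\{j:\beta_j\ne0\}$. For $u\in\mathbb R^M$, write $\bar u$ for its mean and $u^c=u-\bar u\mathbf 1$. The symbol $\circ$ denotes the coordinatewise product.

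Given a norm $\rho$ on $\mathbb R^M$, which includes any tuning constants, let
$$
\hat\beta\in\operatorname*{argmin}_{\beta}\ \frac12\sum_m\|Y^{(m)}-\mathbb X^{(m)}\beta^{(m)}\|_2^2+\sum_{j=1}^p\rho(\beta_j). \tag{1}
$$
This depends on the data only through $\mathbb X^{(m)\top}\mathbb X^{(m)}$ and $\mathbb X^{(m)\top}Y^{(m)}$, which are the SHIR summaries for squared loss. SHIR is the case
$$
\rho_{\rm mix}(u)=\lambda_1M|\bar u|+\lambda_2\|u^c\|_2 ,\qquad \lambda_1,\lambda_2>0 .
$$
Other cases include separate LASSOs, the group and sparse group LASSO, the $\ell_1/\ell_\infty$ penalty, and the penalty of Jalali et al. (2013).

In each study, regress column $k$ on the other active columns:
$$
\mathbb X_k^{(m)}=\sum_{j\in S\setminus\{k\}}b_{kj}^{(m)}\mathbb X_j^{(m)}+W_k^{(m)},\qquad v_k^{(m)}=\|W_k^{(m)}\|_2^2 .
$$

**Condition 1 (Local irrepresentability).** We have $|S|\le s$. In every study, $\mathbb X_S^{(m)}$ has full column rank, $v_k^{(m)}\le1$ for all $k$, and $\sum_{j\in S}|b_{kj}^{(m)}|\le\theta$ for all $k\notin S$.

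Here $0<\theta<1$. The bound on $v_k^{(m)}$ fixes the scale, and it holds whenever the columns have at most unit length.

### 2.2 Safe penalties and their detection limits

Fix $0<\delta\le1/10$.

**Definition 1.** A norm is *safe* if, for all designs and coefficients satisfying Condition 1, with probability at least $1-\delta$ every minimizer of (1) vanishes outside $S$.

Let $B=\{z:\langle z,u\rangle\le\rho(u)\text{ for all }u\}$ be the dual ball. Put
$$
\pi(g)=\mathsf P(g+\xi\in B),\qquad \xi\sim N(0,I_M).
$$
Consider a covariate that has unit length and is orthogonal to all the others in every study. It is missed with probability exactly $\pi(\beta_k)$.

**Definition 2.** The *detection limit* of $\rho$ is $a(\rho)=\sup\{a\ge0:\pi(a\mathbf 1)\ge1/2\}$. We write $a^*$ for its infimum over all safe norms.

Thus $a(\rho)$ measures power in a very favorable case: an uncorrelated covariate whose effect is the same in all studies.

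## 3 An Exponential Mixture Penalty

Set
$$
\tau=\sqrt{2\log(8s)},\quad r=\sqrt{2\log(p/\delta)},\quad R=\frac{e^{\tau^2/(1-\theta)}}{s},\quad a_1=\frac{\theta\tau}{1-\theta}+\frac2{\sqrt M}.
$$
Define the convex sets
$$
\mathcal E=\Big\{z:\frac1M\sum_me^{\tau|z^{(m)}|}\le R\Big\},\qquad \mathcal C_t=\{z:\|z\|_\infty\le1,\ \|z\|_2\le s^{t/2}\}.
$$
We take $\rho_*$ to be the norm whose dual ball is the Minkowski sum
$$
B_*=B_1+r\sum_{t\ge0}\theta^t\mathcal C_t,\qquad B_1=\mathcal E\cap\{z:|\bar z|\le a_1\}. \tag{2}
$$
Writing $\rho_{\mathcal E}(u)=\max_{z\in\mathcal E}\langle z,u\rangle$, this is
$$
\rho_*(u)=\min_{\mu\in\mathbb R}\big\{Ma_1|\mu|+\rho_{\mathcal E}(u-\mu\mathbf 1)\big\}+r\sum_{t\ge0}\theta^t\min_{x+y=u}\big\{s^{t/2}\|x\|_2+\|y\|_1\big\}.
$$

**Remark 1.** Like SHIR, the first term separates a common effect from deviations. It controls the noise typical of a null covariate. The series controls the most extreme of $p$ null covariates. It starts with a group LASSO term, and its inner minimum equals $\|u\|_1$ once $s^t\ge M$. Hence (1) remains a finite convex program.

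## 4 Theoretical Results

### 4.1 Notation and definitions

Let $\Phi$ be the standard normal distribution function. Let $\kappa_s$ be the expected maximum of $s$ independent standard normal variables, so that $\kappa_2=\pi^{-1/2}>1/3$ and $\kappa_s\sim\sqrt{2\log s}$. Put
$$
p_0=\min(p,n),\qquad M_t=\lceil M/s^t\rceil,\qquad \omega_t=\min(s^t/M,1)^{1/2}.
$$
Then $\omega_t/\sqrt2\le M_t^{-1/2}\le\omega_t$. We call designs *well conditioned* if all eigenvalues of all $\mathbb X^{(m)\top}\mathbb X^{(m)}$ lie in $[1/3,3]$.

### 4.2 Sparsistency of SHIR under local conditions

**Theorem 1.** Let $s_1=\min(s,\lfloor M/2\rfloor)$ and $p_0>s$.

(a) If $\theta(1+\sqrt{\min(s,M)})<1$, some tuning of $\rho_{\rm mix}$ is safe.

(b) If $\theta\sqrt{s_1}\ge1+\epsilon$ for some $\epsilon>0$, no tuning is safe. Suppose also that $n\ge p$ and that $p-s$ exceeds a constant depending on $(\epsilon,\delta)$. Then there are well-conditioned designs and positive coefficients, satisfying Condition 1, for which each of the following has probability at least $1-\delta$:

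- suitably tuned local LASSOs recover $S$ in all $M$ studies;
- no pair $(\lambda_1,\lambda_2)$, even one chosen from the data, recovers the supports of both $(\bar\beta_j)_j$ and $(\beta_j^c)_j$.

(c) If $M\ge2s$, every safe tuning has $a(\rho_{\rm mix})\ge c\,\theta\sqrt s$, where $c>0$ is universal.

This does not contradict Theorem 3 of Cai, Liu and Xia. It shows that the local conditions cannot replace their joint condition.

**Remark 2.** Heterogeneity of the covariates is essential. If $b_{kj}^{(m)}$ does not depend on $m$, the sum in (5) below lies in $\theta B$ for every norm. SHIR then avoids false selections with detection limit $O(\sqrt{\log(p/\delta)/M}/(1-\theta))$, the pooled rate.

### 4.3 Lower bounds

**Theorem 2 (All norms).** Let $s\ge2$, $p_0\ge2s$ and $r_0=\Phi^{-1}(0.9^{1/(p_0-s)})$. Every safe norm satisfies
$$
a(\rho)\ \ge\ \frac{r_0}{\sqrt M}+\max\Big\{\frac{\theta}{1-\theta}\Big(\kappa_s-\frac13\Big),\ \ r_0\sum_{t\ge1}\frac{\theta^t}{\sqrt{M_t}}\Big\}.
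$$

The proof uses only arbitrarily strong active effects, so a minimum signal assumption would not help.

The central site knows the Hessians and might choose $\rho$ accordingly. For norms that treat the studies symmetrically, a single design already gives a similar bound.

**Theorem 3 (One design).** Let $s\ge2$, $n\ge p\ge s+2$ and $r_1=\Phi^{-1}(0.9^{1/(p-s-1)})$. There is one well-conditioned collection of designs, satisfying Condition 1 with $S=\{1,\dots,s\}$, with the following property. Let $\rho$ be invariant under permutations of the studies. Suppose that on these designs it makes no false selection with probability at least $0.9$, for all coefficients with support $S$. Then
$$
a(\rho)\ \ge\ \max\Big\{\frac{\theta}{1-\theta}\Big(\kappa_{\lfloor M/M_1\rfloor}-\frac13\Big),\ \ r_1\max_{t\ge0}\frac{\theta^t}{\sqrt{M_t}}\Big\}.
$$

For $M\ge s$, we have $\lfloor M/M_1\rfloor\ge\lfloor s/2\rfloor$.

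### 4.4 Selection by the proposed penalty

Let
$$
\Omega=\frac{\tau}{1-\theta}+r\sum_{t\ge0}\theta^t\omega_{t+1}.
$$
For $j\in S$, let $\theta_j=\max_m\sum_{l\in S\setminus\{j\}}|b_{jl}^{(m)}|$. This quantity may exceed one.

**Theorem 4.** For all $n,p,M$ and $s$, the norm $\rho_*$ is safe, and
$$
a(\rho_*)\le\theta\Omega+(r+2)/\sqrt M .
$$
Moreover, under Condition 1 the following holds with probability at least $1-2\delta$. The minimizer of (1) is unique and vanishes outside $S$. It selects every $j\in S$ for which
$$
\big|\overline{v_j\circ\beta_j}\big|>(\theta+\theta_j)\Omega+\frac{2r+2}{\sqrt M}
\quad\text{or}\quad
\frac{\|v_j\circ\beta_j\|_1}{M}>(1+\theta_j)\Omega+1+\frac r{\sqrt M}.
$$

The second alternative covers effects that average to zero across studies.

### 4.5 The optimal detection limit

Define
$$
U=\frac{\theta}{1-\theta}\sqrt{2\log s},\qquad V=\sqrt{2\log p}\,\sum_{t\ge0}\theta^t\omega_t .
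$$

**Corollary 1.** Let $\delta=1/10$, $s\ge2$, $p_0\ge2s$ and $p\le n^{C_0}$.

(a) We have $a^*\asymp U+V$, with constants depending only on $C_0$.

(b) If $\theta$ is fixed and $s\ge4/\theta^2$, then
$$
a^*\asymp\sqrt{\log s}+M^{-\gamma}\sqrt{\log p},\qquad \gamma=\frac{\log(1/\theta)}{\log s},
$$
with constants depending on $C_0$ and $\theta$.

(c) If $s\to\infty$ and $V=o(U)$, then $a^*=(1+o(1))U$.

The same three statements hold for $a(\rho_*)$.

**Remark 3.** In the setting of (b), the gain from more studies follows $M^{-\gamma}$, with $\gamma<1/2$, until it stops at $\sqrt{\log s}$. If $M$ is at most a fixed power of $s$, no safe norm improves on the single-study order $\sqrt{\log p}$. The regime in (c) accordingly requires very many studies. When $\theta$ is small enough for SHIR to be safe and $M\to\infty$, its limit is at least of order $\theta\sqrt s$, against the optimal $\theta\sqrt{\log s}$.

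## 5 Discussion

For squared loss, SHIR coincides with the estimator computed from pooled records. The limits above therefore come from penalization and would persist if all data were shared.

The lower bounds concern one-stage estimators of the form (1). They do not cover thresholding, nonconvex penalties, or norms that differ between covariates. Except in Theorem 1(b), they also do not cover tuning that depends on the responses. The least favorable active effects in Theorems 2 and 3 may vary greatly across studies.

The proposed penalty needs the bounds $s$ and $\theta$ and the noise level. It selects covariates, but does not classify their effects as homogeneous or heterogeneous. We have not treated logistic loss or assessed numerical performance. The exact constant when $U\asymp V$ is open, as is the exact order when $\log p\gg\log n$.

## Supplementary Material

### A.1 Preliminaries

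We use four standard facts.

- **(F1)** The function $\pi$ is continuous and log-concave (Prékopa, 1973). Its superlevel sets are therefore closed and convex.
- **(F2)** By the Neyman–Pearson lemma, $\pi(g+d)\ge\Phi\big(\Phi^{-1}(\pi(g))-\|d\|_2\big)$.
- **(F3)** Let $f$ be a 1-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}f\le1$ and $\mathsf P(f\ge \mathsf Ef+r)\le e^{-r^2/2}$. If $f\ge0$ and $\mathsf P(f=0)\ge1/2$, then $\mathsf P(f\ge r)\le e^{-r^2/2}$ (Ledoux, 2001).
- **(F4)** A compact convex set in $\mathbb R^M$ is the closed convex hull of its exposed points (Straszewicz's theorem; Rockafellar, 1970, Section 18).

If $f$ is as in (F3) and $\mathsf P(E)\ge0.9$, the Cauchy–Schwarz inequality gives
$$
\mathsf E(f\mid E)\ \ge\ \mathsf Ef-\sqrt{\mathsf P(E^c)/\mathsf P(E)}\ \ge\ \mathsf Ef-1/3. \tag{3}
$$
Since $B$ lies in the half-space $\{z:\langle u,z\rangle\le\rho(u)\}$, we also have
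$$
\rho(u)\ \ge\ \langle u,g\rangle+\Phi^{-1}(\pi(g))\,\|u\|_2\qquad\text{for all }u,g. \tag{4}
$$
In particular, $\pi(g)\ge1/2$ implies $g\in B$.

Let $\tilde\beta$ be the unique minimizer of (1) among arrays vanishing outside $S$. Define $z_k,\eta_k\in\mathbb R^M$ by
$$
z_k^{(m)}=\mathbb X_k^{(m)\top}(Y^{(m)}-\mathbb X^{(m)}\tilde\beta^{(m)}),\qquad \eta_k^{(m)}=W_k^{(m)\top}\varepsilon^{(m)} .
$$
The coordinates of $\eta_k$ are independent centered normal variables with variances $v_k^{(m)}\le1$.

**Lemma 1.** For $j\in S$ we have $z_j\in B$. For every $k$,
$$
z_k=\sum_{j\in S\setminus\{k\}}b_{kj}\circ z_j+v_k\circ(\beta_k-\tilde\beta_k)+\eta_k . \tag{5}
$$
For $k\notin S$, the middle term vanishes and $\eta_k$ is independent of $(z_j)_{j\in S}$. If $z_k\in\operatorname{int}B$ for all $k\notin S$, then $\tilde\beta$ is the unique minimizer of (1). Conversely, if some minimizer vanishes outside $S$, then it equals $\tilde\beta$ and $z_k\in B$ for all $k$.

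*Proof.* An array minimizes (1) exactly when each of its scores $z_k$ lies in $B$ and its inner product with the $k$th coefficient vector equals the $\rho$-norm of that vector. Applied to the restricted problem, this gives the first claim. It also gives the last.

For (5), insert the decomposition of $\mathbb X_k^{(m)}$ and use the orthogonality of $W_k^{(m)}$ to the other active columns. The scores $z_j$, $j\in S$, are functions of $(\mathbb X_S^{(m)\top}Y^{(m)})_m$. For $k\notin S$, this Gaussian vector is uncorrelated with $\eta_k$, which gives independence.

Finally, all minimizers have the same fitted values and hence the same scores. An interior score forces the corresponding coefficient vector to vanish. ∎

Call $b=(b_1,\dots,b_s)\in(\mathbb R^M)^s$ *admissible* if $\sum_j|b_j^{(m)}|\le\theta$ for all $m$. Take orthonormal $f_1,\dots,f_{p_0}\in\mathbb R^n$ and $1\le L\le p_0-s$. Let $\mathcal D(b,L)$ be the designs with columns
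$$
\mathbb X_k^{(m)}=f_k+\sum_{j\le s}b_j^{(m)}f_j\qquad(s<k\le s+L),
$$
with $\mathbb X_k^{(m)}=f_k$ for the other $k\le p_0$, and with zero columns for $k>p_0$.

These designs satisfy Condition 1 with $S=\{1,\dots,s\}$. If $L=1$ and $n\ge p$, the eigenvalues of each Gram matrix are $1$ and the roots of $x^2-(2+\|b^{(m)}\|_2^2)x+1$. The designs are then well conditioned.

**Lemma 2.** Suppose that on $\mathcal D(b,L)$, for all coefficients with support $\{1,\dots,s\}$, some minimizer vanishes outside that support with probability at least $0.9$. Then
$$
\pi\Big(\sum_jb_j\circ y_j\Big)\ge0.9^{1/L}\qquad\text{for all }y_1,\dots,y_s\in B .
$$
If $L<p_0-s$, then also $\pi(0)\ge0.9^{1/(p_0-s-L)}$.

*Proof.* By (F1) and (F4), it suffices to treat exposed points $y_j$. Choose $u_j\neq0$ such that $y_j$ is the unique maximizer of $\langle u_j,\cdot\rangle$ on $B$, and set $\beta_j=hu_j$.

The active columns are orthonormal, so $z_j$ is the Euclidean projection of $hu_j+\eta_j$ onto $B$. The projection inequality
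$$
\langle hu_j+\eta_j-z_j,\ y_j-z_j\rangle\le0
$$
shows that $\langle u_j,y_j-z_j\rangle\to0$ as $h\to\infty$. By compactness, $z_j\to y_j$.

The vectors $\eta_1,\dots,\eta_{p_0}$ are independent $N(0,I_M)$. Lemma 1, applied to the $L$ modified columns, gives
$$
0.9\le\mathsf E\Big[\pi\Big(\sum_jb_j\circ z_j\Big)^L\Big].
$$
Let $h\to\infty$ and use bounded convergence. The last claim follows in the same way from the columns $s+L<k\le p_0$, for which $z_k=\eta_k$. ∎

Define
$$
\mathcal L=\operatorname{conv}\Big\{\sum_jb_j\circ y_j:\ b\text{ admissible},\ y_j\in B\Big\}.
$$
This set is compact and convex. Shrinking coordinates or changing their signs preserves membership, because the same operations preserve admissibility. By Lemma 2 and (F1), every safe norm satisfies
$$
\pi(g)\ge q:=0.9^{1/(p_0-s)}\qquad\text{for all }g\in\mathcal L. \tag{6}
$$

### A.2 Proof of Theorem 1

The dual ball is $B=\{z:|\bar z|\le\lambda_1,\ \|z^c\|_2\le\lambda_2\}$.

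**(a)** Take $\lambda_1=\lambda_2/\sqrt M$, so that $B$ contains the Euclidean ball of radius $\lambda_2$. Split each active score as $z_j=\bar z_j\mathbf 1+z_j^c$, and note that
$$
\sum_m\max_{j\in S}|z_j^{c\,(m)}|^2\le\min(s,M)\lambda_2^2 .
$$
For $k\notin S$, (5) gives
$$
\|z_k\|_2\le\theta\big(1+\sqrt{\min(s,M)}\big)\lambda_2+\|\eta_k\|_2 .
$$
By (F3), all $\|\eta_k\|_2\le\sqrt M+r$ with probability at least $1-\delta$. For large $\lambda_2$, all null scores are then interior, and Lemma 1 applies.

**(b)** Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. For $j\le s_1$, put
$$
\sigma_j=e_{2j-1}-e_{2j},\qquad b_j=\theta(e_{2j-1}+e_{2j}),\qquad \zeta=\sum_{j\le s_1}\sigma_j .
$$
Set $b_j=0$ for $j>s_1$. The vectors $y_j=\lambda_2\sigma_j/\sqrt2$ belong to $B$. But $\sum_jb_j\circ y_j$ is centered and has length $\theta\sqrt{s_1}\lambda_2>\lambda_2$, so it lies outside $B$. This contradicts (6) and (4) for any safe tuning.

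For the second claim, use $\mathcal D(b,1)$ with $s_1$ in place of $s$, and let $\beta_j=h(2\cdot\mathbf 1+\sigma_j)$ for $j\le s_1$. Consider local LASSOs with threshold above $\sqrt{2\log(2pM/\delta)}/(1-\theta)$. By Lemma 1 for one study and a union bound, they make no false selection with probability at least $1-\delta/2$. They soft-threshold the active coordinates, so they recover $S$ as claimed once $h$ is large.

Now suppose that some tuning of SHIR recovers both supports. Then its solution is $\tilde\beta$, and $\tilde\beta_j^c\ne0$ for $j\in S$. Hence
$$
z_j^c=\lambda_2\frac{h\sigma_j+\eta_j^c}{\|h\sigma_j+\eta_j^c\|_2},\qquad \langle\sigma_j,z_j\rangle=\sqrt2\,\lambda_2c_j .
$$
The cosine $c_j$ does not depend on the tuning and tends to one as $h\to\infty$. For large $h$, we therefore have $\theta\sqrt{s_1}\min_jc_j\ge1+\epsilon/2$ with probability at least $1-\delta/2$.

For $k>s_1$, the variables $N_k=\langle\zeta,\eta_k\rangle/\|\zeta\|_2$ are independent standard normal. Since $\zeta$ is centered, $z_k\in B$ implies $|\langle\zeta,z_k\rangle|\le\lambda_2\|\zeta\|_2$. By (5),
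$$
\lambda_2\ge(1+\epsilon/2)\lambda_2+N_{s_1+1},\qquad \lambda_2\ge\max_{k>s_1+1}|N_k| .
$$
Thus $-N_{s_1+1}\ge(\epsilon/2)\max_{k>s_1+1}|N_k|$. This event does not involve the tuning, and its probability is below $\delta/2$ when $p-s$ is large.

**(c)** By (6), $\mathsf P(\|\xi^c\|_2\le\lambda_2)\ge0.9$, so $\lambda_2\ge c'\sqrt M$ for a universal $c'>0$. Take $s$ disjoint blocks of size $\ell=2\lfloor M/(2s)\rfloor\ge M/(2s)$. Let $y_j$ equal $\pm\lambda_2/\sqrt\ell$ on block $j$, with balanced signs, and zero elsewhere.

With $b_j=\theta\operatorname{sign}(y_j)$, we obtain $g\in\mathcal L$ with
$$
\bar g=\theta\lambda_2s\sqrt\ell/M\ge c'\theta\sqrt{s/2}.
$$
The set $\mathcal L$ is convex and permutation invariant, so $\bar g\mathbf 1\in\mathcal L$. Now apply (6). ∎

### A.3 Proof of Theorem 2

Let $A=\max\{a:a\mathbf 1\in\mathcal L\}$. By (6) and (F2),
$$
a(\rho)\ge A+r_0/\sqrt M .
$$
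It remains to bound $A$ in two ways.

*First bound.* Draw independent $\xi_1,\dots,\xi_s\sim N(0,I_M)$, and let $E$ be the event that $A\mathbf 1+\xi_j\in B$ for all $j$. By (6) and $s\le p_0-s$, we have $\mathsf P(E)\ge q^s\ge0.9$.

In each study, put weight $\theta$ on an index $j$ maximizing $\xi_j^{(m)}$. On $E$, this shows that
$$
\theta\big(A+\max_j\xi_j^{(m)}\big)_{m\le M}\in\mathcal L .
$$
By convexity, the conditional expectation of this vector given $E$ also lies in $\mathcal L$. By (3), each of its coordinates is at least $\theta(A+\kappa_s-1/3)>0$. Shrinking the coordinates to this common value gives $A\ge\theta(A+\kappa_s-1/3)$, that is,
$$
A\ge\frac{\theta}{1-\theta}\Big(\kappa_s-\frac13\Big).
$$

*Second bound.* Let $\rho_{\mathcal L}$ be the support function of $\mathcal L$. For a partition $I_1,\dots,I_s$ of the studies, take $b_j=\theta\mathbf 1_{I_j}$. Together with (4) and (6), this gives
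$$
\rho(u)\ge r_0\|u\|_2+\rho_{\mathcal L}(u),\qquad \rho_{\mathcal L}(u)\ge\theta\sum_j\rho(u\circ\mathbf 1_{I_j}). \tag{7}
$$
Recursions of this kind define Tsirelson-type norms (Figiel and Johnson, 1974).

Let $d_t$ be the infimum of $\rho(u)/\|u\|_1$ over nonzero $u$ with at most $M_t$ nonzero coordinates. The support of such a vector splits into $s$ parts, each of size at most $\lceil M_t/s\rceil=M_{t+1}$. Hence (7) yields
$$
\rho_{\mathcal L}(u)\ge\theta d_{t+1}\|u\|_1,\qquad d_t\ge r_0M_t^{-1/2}+\theta d_{t+1}.
$$
For $t=0$, the first inequality holds for all $u$, so $\mathcal L\supseteq[-\theta d_1,\theta d_1]^M$. Iterating the second gives
$$
A\ge\theta d_1\ge r_0\sum_{t\ge1}\theta^tM_t^{-1/2}.\qquad∎
$$

### A.4 Proof of Theorem 3

Use $\mathcal D(b,1)$ with $b_j=\theta\mathbf 1_{I_j}$ and $I_j=\{m:m\equiv j\bmod s\}$.

Let $\phi(k)$ be the largest average of $k$ prescribed coordinates of a vector in $B$. By permutation invariance, $\phi(k)$ does not depend on which coordinates are prescribed, and it is nonincreasing in $k$. Lemma 2 gives $\pi(0)\ge\Phi(r_1)$. Hence $\phi(k)\ge r_1/\sqrt k$ by (4), and $a(\rho)\ge r_1/\sqrt M$ by (F2).

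Each $I_j$ meets $\{1,\dots,M_t\}$ in at most $M_{t+1}$ points. Choose $y_j\in B$ with the largest average over this intersection, taking $y_j=0$ if it is empty. Then $g=\sum_jb_j\circ y_j$ has average at least $\theta\phi(M_{t+1})$ over its first $M_t$ coordinates. By Lemma 2, $\pi(g)\ge0.9$, so $g\in B$. Therefore
$$
\phi(M_t)\ge\theta\phi(M_{t+1}).
$$

Let $A=\max\{a:\pi(a\mathbf 1)\ge0.9\}$, so that $a(\rho)\ge A$. Take $t=0$ above and average $g$ over permutations. By (F1), $A\ge\theta\phi(M_1)$. Consequently $A\ge r_1\theta^tM_t^{-1/2}$ for all $t\ge1$.

Finally, form $M_1$ disjoint groups of $\lfloor M/M_1\rfloor$ studies. Let $T$ be the average of the group maxima of $\xi$, a 1-Lipschitz function. On the event $\{A\mathbf 1+\xi\in B\}$, we have $A+T\le\phi(M_1)$. By (3),
$$
A\ge\theta\phi(M_1)\ge\theta\big(A+\kappa_{\lfloor M/M_1\rfloor}-1/3\big).
$$
Rearranging completes the proof. ∎

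### A.5 Proof of Theorem 4

Fix $y_1,\dots,y_s\in B_*$. Following (2), write $y_j=y_j'+r\sum_t\theta^tc_{j,t}$, with $y_j'\in B_1$ and $c_{j,t}\in\mathcal C_t$. Let $G$ and $G_t$ be the coordinatewise maxima over $j$ of $|y_j'|$ and $|c_{j,t}|$, respectively. Bounding maxima by sums and using Jensen's inequality gives
$$
\frac1M\sum_me^{\tau G^{(m)}}\le sR,\qquad \bar G\le\frac{\log(sR)}{\tau}=\frac{\tau}{1-\theta},\qquad G_t\in\mathcal C_{t+1}. \tag{8}
$$
Every $c\in\mathcal C_t$ has $\|c\|_1/M\le\omega_t$. It follows that
$$
\frac1M\sum_m\max_j|y_j^{(m)}|\le\Omega,\qquad \max_{z\in B_*}|\bar z|\le\theta\Omega+\frac{r+2}{\sqrt M}. \tag{9}
$$

*Null covariates.* Let $b$ be admissible. Let $\eta$ have independent centered normal coordinates with variances at most one. Put $g'=\sum_jb_j\circ y_j'$, so that $|g'|\le\theta G$ coordinatewise.

We have $\mathsf Ee^{\tau|\eta^{(m)}|}\le2e^{\tau^2/2}=16s$ and $(sR)^\theta=sRe^{-\tau^2}=R/(64s)$. By (8) and the concavity of $x\mapsto x^\theta$,
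$$
\mathsf E\,\frac1M\sum_me^{\tau|g'^{(m)}+\eta^{(m)}|}\le16s\,(sR)^\theta=R/4 .
$$
Markov's inequality gives $\mathsf P(g'+\eta\notin\mathcal E)\le1/4$. Also $|\overline{g'}|\le\theta\tau/(1-\theta)$ and $\mathsf P(|\bar\eta|>2/\sqrt M)\le1/4$. Hence $\mathsf P(g'+\eta\in B_1)\ge1/2$.

Apply (F3) to the distance from $g'+\eta$ to $B_1$. The set $\mathcal C_0$ is the Euclidean unit ball, so
$$
\mathsf P\big(g'+\eta\notin B_1+r\operatorname{int}\mathcal C_0\big)\le e^{-r^2/2}=\delta/p .
$$
By (8), $\sum_jb_j\circ c_{j,t}\in\theta\mathcal C_{t+1}$. Adding these terms and comparing with (2) gives
$$
\mathsf P\Big(\sum_jb_j\circ y_j+\eta\notin\operatorname{int}B_*\Big)\le\delta/p .
$$

Now condition on the active scores and apply this bound to each $k\notin S$, padding with zero vectors if $|S|<s$. Lemma 1 and a union bound show that, with probability at least $1-(p-|S|)\delta/p$, the unique minimizer is $\tilde\beta$. Thus $\rho_*$ is safe.

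*Detection limit.* If $a>\theta\Omega+(r+2)/\sqrt M$, then (9) gives $\pi(a\mathbf 1)<1/2$.

*Active covariates.* For each $j\in S$, with probability at least $1-2\delta/p$,
$$
|\bar\eta_j|\le r/\sqrt M\qquad\text{and}\qquad\|\eta_j\|_1/M\le1+r/\sqrt M .
$$
If $\tilde\beta_j=0$, then (5) reads
$$
v_j\circ\beta_j=z_j-\sum_{l\in S\setminus\{j\}}b_{jl}\circ z_l-\eta_j .
$$
By (9), the sum has mean absolute value at most $\theta_j\Omega$. Also $\|z_j\|_1/M\le\Omega$ and $|\bar z_j|\le\theta\Omega+(r+2)/\sqrt M$. Taking means, and then mean absolute values, shows that both signal conditions in the theorem fail. The total exceptional probability is at most $2\delta$. ∎

### A.6 Proof of Corollary 1

Under the assumptions, $r_0\asymp r\asymp\sqrt{\log p}$ and $\kappa_s-1/3\asymp\tau\asymp\sqrt{\log s}$. The upper bound in Theorem 4 equals
$$
\frac{\theta\tau}{1-\theta}+\frac2{\sqrt M}+r\sum_{t\ge0}\theta^t\omega_t .
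$$
Comparing it with Theorem 2 and using $M_t^{-1/2}\ge\omega_t/\sqrt2$ proves (a). Part (c) follows because $\kappa_s\sim\tau\sim\sqrt{2\log s}$.

For (b), let $t_0=\lceil\log M/\log s\rceil$. The terms of $\sum_t\theta^t\omega_t$ with $t\ge t_0$ sum to $\theta^{t_0}/(1-\theta)$. The earlier terms grow by the factor $\theta\sqrt s\ge2$, so their sum is at most $2\theta^{t_0-1}$. Finally, $\theta^{t_0}\le M^{-\gamma}\le\theta^{t_0-1}$. Hence $V\asymp M^{-\gamma}\sqrt{\log p}$. ∎
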